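# Where Expressivity Stops Meeting Trainability: Sharp Limits on Width and Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. showed that a 1-hidden-layer network of width $m\ge 2n/d$ is both expressive and trainable in a small ball around a mirrored initialization, where $n$ is the sample size and $d$ the input dimension. We determine how far the width and the radius can be improved. First, every data-independent initialization with nonzero neurons needs $m>2n/(d+2)-2$ for the same guarantee. Second, for tanh or sigmoid networks on Gaussian inputs, the constrained training problem acquires spurious local minima at radius of order $\sqrt{md/(n+d^2)}$. This order is exact once $m\gtrsim (n/d)\log n$: slightly below it, every KKT point has zero loss. Slightly above it, a local minimum can be worse than the zero predictor. The labels responsible come from a single-index model, or from a halfspace with one corrupted label.

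## 1 Introduction

Narrow networks are cheap to store but hard to train. Zhang, Zhang, Hong, Sun and Luo [1] found a way around this difficulty for one hidden layer. They start the neurons in identical pairs with opposite outer weights, and confine the hidden weights to a ball of radius $\epsilon$ around this *mirrored* point. When $m\ge 2n/d$, a small enough ball contains an interpolating network, and every KKT point of the constrained problem has loss $O(\epsilon^2)$.

This guarantee has two costs. The width is twice what a parameter count requires, and the ball must be small, although the experiments of [1] use radii from $0.01$ to $1000$. Two questions arise:

> **(Q1)** *Can another initialization give the same guarantee at a smaller **width**?*
>
> **(Q2)** *Up to what **radius** is the constrained problem free of spurious KKT points?*

Our contributions are the following.

- **The factor 2 is necessary.** Trainability needs about $n/d$ distinct neurons, and local expressivity needs about $n/d$ repeated ones. These costs add, so mirroring is asymptotically optimal (Theorem 1).
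- **The sharp radius.** The critical radius has order $\sqrt{md/(n+d^2)}$. Across it, the worst KKT loss jumps from zero to essentially the whole initial loss (Theorem 2).
- **Two explicit obstructions.** Single-index labels create bad local minima at radius $\sqrt{md/n}$, and one corrupted label does so at radius $\sqrt{m/d}$. Both constructions work for every mirrored center with bounded neurons, even one chosen after seeing the inputs (Theorems 3 and 4).

## 2 Background and Related Works

**Width.** Bubeck et al. [2] memorize $n$ points with $4\lceil n/d\rceil$ ReLU neurons. Madden and Thrampoulidis [3] extend the bound $2n/d$ of [1] to a wide class of activations. Their lower bound is a parameter count, which leaves a factor of about 2. Theorem 1 closes this gap for the joint guarantee of [1]. Its proof uses two older ideas: counting the dimension of limits of colliding points, as in the theory of $k$-regular maps [4], and Sontag's dimension argument for generic samples [5].

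**Radius.** Lazy-training analyses [6, 7] work within the distance given by the smallest singular value of the Jacobian divided by its Lipschitz constant. The same ratio governs our positive result, and we estimate the singular value by the method of [7, 8]. These works give sufficient conditions only. Boix-Adserà and Littwin [9] prove tight bounds on how long gradient flow follows its linearization, with a one-parameter model as the extremal example. We show that, for an actual network on random inputs, the constrained landscape changes at this distance.

**Bad local minima.** Spurious minima are known for the unconstrained loss, even for wide networks [10, 11], and for the loss with weight decay [12]. Those results do not locate the minima relative to the initialization. From [11] we borrow the device of defining labels as a network output plus a chosen residual. Our single-index labels use the flatness that comes with a high information exponent [13].

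## 3 Challenges for Proving Lower Bounds

For (Q1), a rank computation at the initial point is not enough. Neurons may collide while their outer weights diverge, and higher derivatives of the activation then appear in the limit. All such limits must be counted.

For (Q2), the failure of linearization does not by itself produce a bad point. A local minimum on the boundary of the ball requires the gradient to push every neuron outward. The neurons also share one distance budget, so trapping one of them changes the forces on all the others. We handle this by placing the neurons in artificial convex *cages*, optimizing inside the cages, and proving that no neuron touches a wall.

## 4 Main Results

### 4.1 Problem Settings and Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y\in\mathbb R^n$ be the labels. A network is $\sum_{j=1}^m v_j\sigma(w_j\cdot x)$. We write $f(w,v)\in\mathbb R^n$ for its outputs and $\ell=\frac12\|f-y\|^2$ for its loss. The zero predictor has loss $\ell_0=\frac12\|y\|^2$. Let $B_\epsilon(w^0)=\{w:\|w-w^0\|_F\le\epsilon\}$.

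The constrained problem of [1] has $m=2k$ neurons $w_j^\pm$, and a mirrored center $w^0$ at which $w_j^+=w_j^-=a_j$. Given $\zeta>0$ and $\kappa\ge1$, it reads

$$
\begin{gathered}
\min\ \ell\quad\text{with}\quad f_i=\sum_{j=1}^k v_j\big(\sigma(w_j^+\cdot x_i)-\sigma(w_j^-\cdot x_i)\big),\\
\text{s.t.}\quad w\in B_\epsilon(w^0),\qquad \zeta\le v_j\le\kappa v_l\ \ \text{for all } j,l.
\end{gathered}\tag{1}
$$

The *mirrored LeCun initialization* draws $a_j\sim N(0,I_d/d)$ independently.

**Assumption 1.** The activation $\sigma$ is real analytic, and each of its derivatives of order at least 1 is bounded. The functions $\sigma,\ z\sigma',\ \sigma'',\ z^2\sigma''$ are linearly independent modulo polynomials.

This covers tanh, sigmoid and softplus, the three examples of [1]. Indeed, in each case $\sigma'$ is meromorphic with infinitely many poles. Suppose $(c_1+c_2z^2)\sigma''+c_3z\sigma'+c_4\sigma$ is a polynomial. Differentiating and comparing pole orders gives $c_1=c_2=0$, then $c_3=0$, then $c_4=0$.

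We call $\sigma$ *sigmoidal* if it is bounded, $\sigma'>0$, and $z\sigma'(z)\to0$ as $|z|\to\infty$. Tanh and sigmoid are sigmoidal.

**Assumption 2.** The inputs are independent $N(0,I_d)$ vectors. For a fixed integer $p\ge1$, we have $d\le n\le d^p$ and $2n/d\le m\le d^p$.

Constants such as $c,C,K$ depend only on $\sigma,p,\kappa$. "W.h.p." means with probability tending to 1 as $d\to\infty$.

### 4.2 Expressivity Analysis: The Width

For even $m\ge2n/d$ and the mirrored LeCun initialization, Theorem 1 of [1] gives the following two properties for all small $\epsilon$.

- **(E)** Every $y$ equals $f(w,v)$ for some $w\in B_\epsilon(w^0)$ and $v\in\mathbb R^m$.
- **(T)** For every $y$, each stationary point of the unconstrained loss with $w\in B_\epsilon(w^0)$ and all $v_j\ne0$ has zero loss.

**Theorem 1.** *Suppose Assumption 1 holds. Fix any nonzero $w_1^0,\dots,w_m^0$, and draw the inputs independently from a distribution with a density. If*
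$$m\le \frac{2n}{d+2}-2,$$
*then almost surely either (T) fails for every $\epsilon$, or (E) fails for all small $\epsilon$.*

**Remark 1.** By conditioning, the theorem covers random initializations that are independent of the inputs. It is a lower bound for the joint local guarantee, not for memorization by arbitrary weights.

*Proof sketch.* Let $N$ be the number of distinct initial neurons. Property (T) forces $N(d+1)\gtrsim n$. The functions reachable arbitrarily close to $w^0$ form a cone of dimension at most $m(d+1)-Nd$, because the $N$ cluster positions are frozen. Property (E) forces this dimension to be about $n$ or more. Appendix A gives the proof.

### 4.3 Trainability Analysis: The Radius

**Definition 1.** A radius $\epsilon$ is *benign* if, for all $y$ and $\zeta$, every KKT point of (1) has zero loss. It is *bad* if, for every $\zeta$, some $y\neq0$ gives (1) a local minimizer with $\min_jv_j>\zeta$ and $\ell\ge0.99\,\ell_0$.

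The condition $\min_jv_j>\zeta$ ensures that a bad radius is not an artifact of the lower bound on $v$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and use the mirrored LeCun initialization. Put*
$$\epsilon_\star=\sqrt{\frac{md}{n+d^2}}.$$
*Almost surely, the optimal value of (1) is zero for all $\epsilon>0$, $\zeta$ and $y$. Moreover, w.h.p.:*

1. *If $m\ge C(n/d)\log n$, every $\epsilon\le c\,\epsilon_\star$ is benign.*
2. *If $\sigma$ is sigmoidal or $n\ge d^2$, every $\epsilon\in[C\epsilon_\star,\ c\sqrt m]$ is bad.*

**Remark 2.** Since $\|w^0\|_F\approx\sqrt m$, bad radii begin at an $O(d^{-1/2})$ fraction of the initial norm, at every polynomial width. For $m=\Theta(n/d)$ they begin at $O(\min\{1,\sqrt n/d\})$.

The second part of Theorem 2 rests on two constructions. Call $y$ *trapping* at radius $\epsilon$ if, for all sufficiently small $\zeta$, problem (1) has a local minimizer with $\ell>\ell_0$. By homogeneity, one may instead fix $\zeta$ and multiply $y$ by a large number.

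**Theorem 3 (single-index labels).** *Under Assumptions 1 and 2, there is a bounded continuous $h:\mathbb R\to\mathbb R$, depending only on $\sigma$ and $p$, with the following property. Take any center with all $\|a_j\|\le2$, possibly depending on $X$, and an independent uniform unit vector $u$. W.h.p., every $\epsilon\in[C\sqrt{md/n},\ c\sqrt m]$ is bad, and the labels $y_i=h(u\cdot x_i)$ are trapping at every such $\epsilon$.*

**Theorem 4 (one corrupted label).** *Suppose Assumptions 1 and 2 hold and $\sigma$ is sigmoidal. W.h.p., for every center with all $\|a_j\|\le2$, every $\epsilon\in[C\sqrt{m/d},\ c\sqrt m]$ is bad. At each such radius, some trapping $y$ agrees with a halfspace classifier on all but one sample.*

*Proof sketch.* In Theorem 3, the correlation between a neuron and the labels is flat near the center, up to sampling noise of slope $\sqrt{d/n}$. It also has a local maximum of negative value near $u$. We park about $\epsilon^2$ neurons there. The other neurons gain only $O(md/n)$ in total from the noise, which cannot compensate.

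In Theorem 4, the halfspace labels pull each pair apart along the corrupted input. After a distance of order $d^{-1/2}$, the neurons saturate on that input and barely feel its label. They keep being pulled outward, although they have already incurred its cost. Appendices C–E give the proofs.

### 4.4 Discussion: The $O(\epsilon^2)$ Bound

Read as a statement about small $\epsilon$, the bound of [1] is consistent with our results. One step of its proof excludes $\langle f,y\rangle<0$ by replacing $v$ with $-v$, which leaves the feasible set. The minimizers for trapping labels are of exactly this kind. Proposition B.1 avoids that step and shows that, for small $\epsilon$, the loss at a KKT point is zero.

## 5 Conclusion

The width $2n/d$ is asymptotically optimal for the guarantee of [1], and its constrained problem is benign only up to radius of order $\sqrt{md/(n+d^2)}$. We leave open whether the logarithm in Theorem 2 can be removed, and what the critical radius is for softplus when $n\ll d^2$. Our results describe the landscape. They do not show that projected gradient descent started at $w^0$ reaches a bad minimum.

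## References

[1] J. Zhang, Y. Zhang, M. Hong, R. Sun, Z.-Q. Luo. When expressivity meets trainability: Fewer than $n$ neurons can work. NeurIPS 2021; arXiv:2210.12001.

[2] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. NeurIPS 2020.

[3] L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.

[4] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, M. Michałek. Constructions of $k$-regular maps using finite local schemes. J. Eur. Math. Soc., 2019.

[5] E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. Neural Computation, 1997.

[6] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[7] S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization. arXiv:1902.04674.

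[8] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.

[9] E. Boix-Adserà, E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.

[10] H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.

[11] T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

[12] Favorability of loss landscape with weight decay requires both large overparametrization and initialization. arXiv:2505.22578.

[13] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[14] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

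[16] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

# Appendix

Appendix A proves the width bound. Appendix B proves Theorem 2, given Theorems 3 and 4. Appendix C develops the cage argument, and Appendices D and E apply it.

## A Proof of Theorem 1

We use standard facts about semialgebraic sets [14]. Closures and linear images do not increase dimension, and injective semialgebraic maps preserve it. A set whose fibers have dimension at least $q$ over an $r$-dimensional base has dimension at least $q+r$. Every semialgebraic set is a finite union of connected semialgebraic analytic manifolds.

Let $\sigma_l$ be the Taylor coefficients of $\sigma$ at 0. Suppose that, for one parity of $l$, only finitely many are nonzero. That part of $\sigma$ is then a Lipschitz polynomial, so $\sigma(-z)=\pm\sigma(z)+\text{affine}$. In this case we flip signs of neurons so that no two $w_j^0$ are opposite, which changes networks only by affine functions of $x$. Otherwise we do nothing. Let $b_1,\dots,b_N$ be the distinct vectors among the resulting $w_j^0$.

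**Step 1: (T) implies $n\le(N+1)(d+1)$.** The columns of the full Jacobian at $(w^0,\mathbf 1)$ are spanned by the sample values of $\sigma(b_s\cdot x)$, the coordinates of $\sigma'(b_s\cdot x)x$, and affine functions. If $n>(N+1)(d+1)$, some $r\ne0$ is orthogonal to all of them. Then $(w^0,\mathbf 1)$ is stationary with positive loss for $y=f(w^0,\mathbf 1)+r$.

**Step 2: the cone of limits.** Identify a network with the measure $\nu=\sum_jv_j\delta_{w_j}$. Let $P$ be the space of polynomials on $\mathbb R^d$ of degree less than $m$ in each variable. Let $\mathcal Z\subset\mathbb R^{md}\times P^*$ be the closure of the set of pairs $(w,\nu|_P)$, so that $\dim\mathcal Z\le m(d+1)$. Let $\mathcal C$ be its fiber over $w^0$.

For smooth $\varphi$, let $I_w\varphi\in P$ be the tensor-product Hermite interpolant whose nodes on each axis are the corresponding coordinates of $w_1,\dots,w_m$, with multiplicity. It agrees with $\varphi$ at every $w_j$. It is continuous in $w$, because divided differences are. Hence, if $w^t\to w^0$ and $\nu_t|_P\to\Lambda$, then
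$$\nu_t(\varphi)\to\bar\Lambda(\varphi):=\Lambda(I_{w^0}\varphi)\quad\text{for every smooth }\varphi.\tag{2}$$
The functional $\bar\Lambda$ extends $\Lambda$ and annihilates functions that vanish near the $b_s$. It is therefore a finite combination of derivatives at the $b_s$.

Now translate the $b_s$ independently by small vectors, using a diffeomorphism $S$ that is a translation near each $b_s$. The linear map $\Lambda\mapsto(q\mapsto\bar\Lambda(q\circ S))$ sends $\mathcal C$ into the fiber over the moved center. It is injective on $\mathcal C$, since by (2) at the moved center its value determines $\bar\Lambda(\varphi\circ S)$ for all $\varphi$. The moved centers form an $Nd$-dimensional family, so
$$\dim\mathcal C\le m(d+1)-Nd.\tag{3}$$

**Step 3: nonzero limits are not affine.** For $0\ne\Lambda\in\mathcal C$, put
$$F_\Lambda(x)=\bar\Lambda\big(w\mapsto\sigma(w\cdot x)\big)=\sum_{s,q}Q_{s,q}(x)\,\sigma^{(q)}(b_s\cdot x).$$
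The $Q_{s,q}$ are homogeneous polynomials of degree $q$, not all zero. Choose $x_0$ at which one of them is nonzero, such that the numbers $\lambda_s=b_s\cdot x_0$ are nonzero and have equal moduli only for opposite $b_s$. The coefficient of $t^l$ in $F_\Lambda(tx_0)$ is
$$\sigma_l\sum_s\pi_s(l)\lambda_s^l,\qquad \pi_s(l)=\sum_qQ_{s,q}(x_0)\lambda_s^{-q}\,l(l-1)\cdots(l-q+1).$$
Take $s$ with $\pi_s\not\equiv0$ and $|\lambda_s|$ maximal. If $-b_s$ is not among the $b$'s, this term dominates the sum for large $l$. If $-b_s=b_{s'}$, one of $\pi_s\pm\pi_{s'}$ is nonzero, so the two terms dominate along one parity. In that case $\sigma_l\ne0$ infinitely often in each parity, by our sign convention. Either way, infinitely many coefficients are nonzero, so $F_\Lambda$ is not affine.

**Step 4: (E) for arbitrarily small $\epsilon$ requires $n\le(m+1)(d+1)-Nd$.** Suppose this inequality fails. By (3), the set $\mathcal K=\{F_\Lambda+\text{affine}:\Lambda\in\mathcal C\}$ has dimension less than $n$. It is a semialgebraic subset of a finite-dimensional space of analytic functions.

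Almost surely, no nonzero element of $\mathcal K$ vanishes on all the inputs. To see this, split $\mathcal K\setminus\{0\}$ into connected analytic manifolds and pick one function in each. Almost surely none of these functions vanishes at $x_1$. The condition $F(x_1)=0$ therefore lowers the dimension. Repeating with $x_2,\dots,x_n$ leaves the empty set.

Since $\dim\mathcal K<n$, some $y$ is not the vector of sample values of any element of $\mathcal K$. Suppose networks $\nu_t$ with $w^t\to w^0$ fit $y$ up to affine functions. If $\nu_t|_P$ has a bounded subsequence, (2) contradicts the choice of $y$. Otherwise, divide by $\|\nu_t|_P\|$ and pass to a limit $\Lambda\ne0$. Then $F_\Lambda$ agrees with an affine function on the inputs. By Step 3, their difference is a nonzero element of $\mathcal K$, again a contradiction.

**Step 5: adding the costs.** With $n'=n-d-1$, Steps 1 and 4 require $N\ge n'/(d+1)$ and $m(d+1)\ge n'+Nd$. The hypothesis and $m\ge1$ give $n'>0$. Hence
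$$m\ge\frac{(2d+1)n'}{(d+1)^2}\ge\frac{2n'}{d+2}>\frac{2n}{d+2}-2,$$
contrary to the hypothesis. ∎

## B Proof of Theorem 2

Let $S_j=\operatorname{diag}(\sigma'(Xa_j))$ and $J=[S_1X,\dots,S_kX]$. Define
$$\lambda=\lambda_{\min}(JJ^T)^{1/2},\qquad H=\|\sigma''\|_\infty\max_{\|z\|=1}\|Xz\|_4^2 .$$

**Proposition B.1.** *For any inputs and any mirrored center, every $0<\epsilon\le\lambda/(2\kappa H)$ is benign.*

*Proof.* Consider a KKT point with $f\ne y$. Put $r=(y-f)/\|y-f\|$ and $g(w)=\sum_ir_i\sigma(w\cdot x_i)$. By Cauchy–Schwarz, $\|\nabla^2g\|\le H$ everywhere. The KKT conditions give $\mu\ge0$ with
$$\pm v_j\nabla g(w_j^\pm)=\mu(w_j^\pm-a_j).$$
Scaling $v$ up is feasible, so they also give $\langle r,f\rangle\le0$. Let $U=\|w-w^0\|_F$. Expanding $g(a_j)$ around $w_j^+$ and around $w_j^-$ yields
$$0\ge\sum_jv_j\big(g(w_j^+)-g(w_j^-)\big)\ge\big(\mu-\tfrac12Hv_{\max}\big)U^2 .$$
Thus $\mu U\le\frac12Hv_{\max}U$. On the other hand, $\sum_j\|\nabla g(a_j)\|^2=\|J^Tr\|^2\ge\lambda^2$, so $\mu U\ge v_{\min}(\sqrt2\lambda-HU)$. Together these give $\sqrt2\lambda\le(1+\kappa/2)H\epsilon\le\frac34\lambda$, which is impossible. ∎

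**Proof of part 1.** Chevet's inequality and Gaussian concentration [15] give, w.h.p.,
$$\|X\|\le3\sqrt n,\qquad \max_{\|z\|=1}\|Xz\|_4\le C(\sqrt d+n^{1/4}).$$
So $H\le C\sqrt{n+d^2}$, and it remains to show $\lambda^2\ge cmd$.

Let $\Gamma$ be the matrix of cosines between the inputs, and let $t_i=\|x_i\|/\sqrt d$. W.h.p., $|t_i-1|\le d^{-1/4}$ and $|\Gamma_{il}|\le d^{-1/4}$ for all $i\ne l$. Let $\beta_q(t)$ be the $q$-th normalized Hermite coefficient of $z\mapsto\sigma'(tz)$. Averaging over $a_j$,
$$\mathbb E[S_jXX^TS_j]=d\sum_{q\ge0}E_q\,\Gamma^{\circ(q+1)}E_q,\qquad E_q=\operatorname{diag}\big(t_i\beta_q(t_i)\big),$$
where $\circ$ denotes the entrywise power. Each term is positive semidefinite.

Since $\sigma'$ is not a polynomial, we can fix $q\ge4p$ with $\beta_q(1)\ne0$. For large $d$, Gershgorin's theorem gives $\Gamma^{\circ(q+1)}\succeq I/2$. By continuity of $\beta_q$, the expectation is $\succeq cdI$.

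Given $X$, the matrices $S_jXX^TS_j$ are independent, positive semidefinite, and of norm at most $Cn$. The matrix Chernoff bound [16] gives $\lambda^2\ge ckd/2$, except with probability $n\exp(-c'kd/n)$. This tends to zero under the width condition, and Proposition B.1 applies.

**Proof of part 2.** W.h.p., all $\|a_j\|\le2$. If $n\ge d^2$, then $\sqrt{md/n}\le\sqrt2\,\epsilon_\star$ and Theorem 3 applies. Otherwise $\sqrt{m/d}\le\sqrt2\,\epsilon_\star$ and Theorem 4 applies.

**The optimal value.** This argument is from [1]. For analytic non-polynomial $\sigma'$, the matrix $J$ has rank $\min\{kd,n\}=n$ outside a null set of inputs and centers [1, 3]. Thus $w\mapsto f(w,\mathbf 1)$ maps $B_\epsilon(w^0)$ onto a neighborhood of $0$. For large $s$, solve $f(w,\mathbf 1)=y/s$ and take $v=s\mathbf 1$. ∎

## C From Cages to Local Minima

For a label vector $y$, define
$$g(w)=\frac1n\sum_iy_i\sigma(w\cdot x_i),\qquad \Psi(w,v)=\frac1n\langle y,f(w,v)\rangle=\sum_jv_j\big(g(w_j^+)-g(w_j^-)\big).$$
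A *cage* is a product $W=\prod_{j,\pm}W_j^\pm$ of closed convex subsets of $\mathbb R^d$ with $0<\operatorname{dist}(w^0,W)<\epsilon$. Let $M(y)$ be the maximum of $\Psi$ over the compact set $(W\cap B_\epsilon(w^0))\times[1,\kappa]^k$. The cage is *slack* for $y$ if every maximizer has $w\in\operatorname{int}W$.

**Lemma C.1.**

*(a) Every maximizer has a multiplier $\mu\ge0$, which vanishes unless $\|w-w^0\|_F=\epsilon$, such that*
$$\big\langle\pm v_j\nabla g(w_j^\pm)-\mu(w_j^\pm-a_j),\ z-w_j^\pm\big\rangle\le0\quad\text{for all }z\in W_j^\pm.\tag{4}$$

*(b) If the cage is slack for $y$ and $M(y)<0$, then $y$ is trapping.*

*(c) If the cage is slack along a continuous path of label vectors on which $M$ changes sign, then $\epsilon$ is bad.*

*Proof.* (a) The gradient $\nabla_w\Psi$ lies in the normal cone of $W\cap B_\epsilon(w^0)$. Since $W$ meets the open ball, this cone is the sum of the two normal cones.

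(b) The feasible outer weights are exactly the vectors $\zeta s\nu$ with $s\ge1$ and $\nu\in[1,\kappa]^k$. For $w\in W\cap B_\epsilon(w^0)$,
$$\frac{\ell-\ell_0}{n\zeta}=-s\Psi(w,\nu)+\frac{\zeta s^2}{2n}\|f(w,\nu)\|^2\ \ge\ -sM(y)>0.$$
So the loss attains its minimum over the feasible points with $w\in W$, and this minimum exceeds $\ell_0$. Comparing with $s=1$ and a maximizer of $\Psi$ shows that a minimizer satisfies $\Psi(w,\nu)\ge M(y)-O(\zeta)$. By compactness and slackness, $w\in\operatorname{int}W$ for small $\zeta$. The point is then a local minimizer of (1).

(c) Since $M$ is continuous, $M(r)=0$ for some $r$ on the path. We have $r\ne0$: otherwise the point of $W$ nearest to $w^0$ would give a maximizer on $\partial W$.

Let $(w^*,\nu^*)$ be a maximizer for $r$. Put $v^*=2\zeta\nu^*$, $f^*=f(w^*,v^*)$ and $y=f^*+tr$ with $t>0$. Then $\langle r,f^*\rangle=0$, while $\langle r,f\rangle\le0$ at every feasible point with $w\in W$. At these points,
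$$\ell=\tfrac12\|f-f^*\|^2-t\langle r,f\rangle+\tfrac12t^2\|r\|^2\ \ge\ \tfrac12t^2\|r\|^2=\ell(w^*,v^*).$$
As $w^*\in\operatorname{int}W$, this is a local minimizer of (1). Finally, $\ell_0=\ell(w^*,v^*)+\frac12\|f^*\|^2$, so a large $t$ gives the claim. ∎

In the next two appendices, once a maximizer is fixed, $w$ and $a$ denote a single neuron and its center.

## D Proof of Theorem 3

### D.1 The Labels

Let $Z\sim N(0,1)$. By Assumption 1, the functions $1,z,\dots,z^{2p},\sigma,z\sigma',\sigma'',z^2\sigma''$ are linearly independent. Their Gaussian inner products with a bounded continuous function can therefore be prescribed freely. Choose bounded continuous $h_t$, affine in $t\in[-1,1]$, such that
$$\mathbb E[h_t(Z)Z^q]=0\quad(0\le q\le2p),\qquad \mathbb E[h_t(Z)\sigma(Z)]=t,$$
$$\mathbb E[h_t(Z)Z\sigma'(Z)]=0,\qquad \mathbb E[h_t(Z)\sigma''(Z)]=\mathbb E[h_t(Z)Z^2\sigma''(Z)]=-1.$$
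We use the path of labels $y_i=h_t(u\cdot x_i)$, and set $h=h_{-1}$. Let $G(w)=\mathbb E_x[h_t(u\cdot x)\sigma(w\cdot x)]$ and $\xi=\sqrt{d/n}$.

**Lemma D.1.** *There are constants $K\ge1$ and $\eta\in(0,0.1]$ such that the following hold for all $t\in[-1,1]$.*

1. *$G(u)=t$, and $\|\nabla G(w)+(w-u)\|\le\frac12\|w-u\|$ whenever $\|w-u\|\le\eta$.*
2. *$G(0)=0$, and $\|\nabla G(w)\|\le K|u\cdot w|^{2p}$ for all $w$.*
3. *W.h.p., simultaneously in $t$, $\|\nabla g(w)-\nabla G(w)\|\le K\xi$ whenever $\|w\|\le3$.*

*Proof.* Write $x=Zu+x'$ with $x'\perp u$.

(1) The moment conditions give $G(u)=t$, $\nabla G(u)=0$ and $\nabla^2G(u)=-I$. The third derivative of $G$ has operator norm at most $\|h_t\|_\infty\|\sigma'''\|_\infty\mathbb E|Z|^3$.

(2) The first claim follows from $\mathbb Eh_t(Z)=0$. For a unit vector $z$,
$$z\cdot\nabla G(w)=\mathbb E\big[h_t(Z)\,\sigma'\big((u\cdot w)Z+w\cdot x'\big)\,(z\cdot x)\big].$$
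Expand $\sigma'$ around $w\cdot x'$ to degree $2p-1$. For fixed $x'$, the Taylor polynomial times $z\cdot x$ has degree at most $2p$ in $Z$, so it contributes nothing. The remainder contributes at most $K|u\cdot w|^{2p}$.

(3) It suffices to treat $t=\pm1$, and we condition on $u$. Consider $F_{w,z}(x)=h_t(u\cdot x)\sigma'(w\cdot x)(z\cdot x)$ for $\|w\|\le3$ and $\|z\|\le1$. Then
$$|F_{w,z}-F_{w',z'}|\le K_0\big(|(w-w')\cdot x|\,|z\cdot x|+|(z-z')\cdot x|\big).$$
So the increments have subexponential norm $O(\|w-w'\|+\|z-z'\|)$.

For $l\ge0$, take a $2^{-l}$-net of the index set of size $e^{O(d(l+1))}$. Chain through these nets, starting from $F_{0,0}=0$. By Bernstein's inequality [15] and a union bound, with probability $1-O(e^{-d})$, the empirical mean of every link at every level $l$ deviates from its expectation by
$$O\Big(2^{-l}\big(\sqrt{d(l+1)/n}+d(l+1)/n\big)\Big).$$
Since $n\ge d$, these deviations sum to $O(\xi)$. ∎

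### D.2 The Cage

W.h.p., $|u\cdot a_j|\le d^{-1/4}$ for all $j$, so $D_j:=\|u-a_j\|\in[0.9,3]$. Set
$$\alpha=\frac{\eta}{200\kappa},\qquad K'=(1+4^p)K,\qquad\rho=\frac{\alpha}{32\kappa K'}.$$
Let $C\xi\sqrt m\le\epsilon\le\frac12\sqrt m$, where $C$ is large in terms of these constants. Then $\xi\le1/C$, so we may assume $K\xi\le\alpha/4$ and $\xi<\rho^2$.

Let $s$ be the least integer with $\sum_{j\le s}(D_j-\alpha)^2\ge\epsilon^2$. We have $s\le k$ because $\epsilon^2\le k/2$. Also, since $m\ge2n/d$,
$$9s\ge\epsilon^2\ge C^2m\xi^2\ge2C^2.\tag{5}$$
By minimality of $s$, and since $(D_j-\alpha)^2-(D_j-2\alpha)^2\ge\alpha$,
$$\sum_{j\le s}(D_j-2\alpha)^2\le\epsilon^2+9-\alpha s\le\epsilon^2-\tfrac12\alpha s.\tag{6}$$

Call $w_1^+,\dots,w_s^+$ *parked*, and confine each of them to the closed ball of radius $\eta$ around $u$. Call the other neurons *resting*, and confine each to the closed ball of radius $\rho$ around its own center. By (6), this is a cage. Fix $t$, a maximizer, and its multiplier $\mu$.

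**Step 1: $\mu$ is not too small.** For a parked neuron, let $r=\|w-u\|$. Lemma D.1 gives
$$\langle\nabla g(w),u-w\rangle\ge\tfrac12r^2-\tfrac14\alpha r,\qquad\|\nabla g(w)\|\le\tfrac32r+\tfrac14\alpha.\tag{7}$$
Apply (4) with $z=u$. Since $v_j\ge1$ and $\|w-a\|\le4$, we obtain
$$r\le8\mu+\alpha/2.\tag{8}$$
By the definition of $s$, some parked neuron has $\|w-a_j\|\le D_j-\alpha$, and hence $r\ge\alpha$. Thus $\mu\ge\alpha/16$. In particular, the ball constraint is active.

**Step 2: resting neurons barely move.** Since $d^{-p/2}\le\xi$, Lemma D.1 gives
$$\|\nabla g(z)\|\le K'(\xi+\rho\|z-a\|)\quad\text{whenever }\|z-a\|\le\rho.\tag{9}$$
For a resting neuron, (4) with $z=a$ gives $\mu\|w-a\|\le\kappa\|\nabla g(w)\|$. Combining this with (9) and $\mu\ge\alpha/16$ yields
$$\|w-a\|\le\xi/\rho<\rho.\tag{10}$$
So no resting neuron touches its wall. By (5), their squared displacements sum to at most $m\xi^2/\rho^2\le\alpha s/2$.

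**Step 3: $\mu$ is not too large.** The squared displacements of the parked neurons now sum to at least $\epsilon^2-\alpha s/2$. By (6), one of them has $\|w-a_j\|\ge D_j-2\alpha$. Let $z$ be the point of the segment $[u,a_j]$ at distance $4\alpha$ from $u$. Then
$$\langle w-a_j,w-z\rangle\ge\|w-a_j\|\big(\|w-a_j\|-\|z-a_j\|\big)\ge\alpha.$$
By (7),
$$\langle\nabla g(w),w-z\rangle\le-\tfrac12r^2+\tfrac{25}4\alpha r+\alpha^2\le21\alpha^2.$$
So (4) gives $\mu\le21\kappa\alpha$. By (8), every parked neuron has $r\le169\kappa\alpha<\eta$. The cage is therefore slack for every $t$.

**Step 4: the sign of $M$.** For $j\le s$, Lemma D.1 and (10) give
$$|G(w_j^+)-t|\le\eta^2,\qquad |G(w_j^-)|\le3K\big(d^{-1/4}+\xi/\rho\big)^{2p}.$$
Moreover, $g-G$ varies by at most $6K\xi$ on the ball of radius 3. For large $C$ and $d$, the difference $g(w_j^+)-g(w_j^-)$ is thus within $1/2$ of $t$.

For $j>s$, (9) and (10) give $|g(w_j^+)-g(w_j^-)|\le4K'\xi^2/\rho$. By (5), these pairs contribute at most $2\kappa K'm\xi^2/\rho<s/2$ to $\Psi$ in absolute value.

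Hence $M<0$ at $t=-1$ and $M>0$ at $t=1$. Parts (b) and (c) of Lemma C.1 finish the proof. ∎

## E Proof of Theorem 4

### E.1 The Labels

W.h.p., the inputs have the following three properties:

- $\|X\|\le3\sqrt n$;
- $\|x_i\|\ge\sqrt d/2$ for all $i$;
- for each $i$, at least $n/2$ indices $l$ satisfy $|x_l\cdot x_i|\ge\|x_i\|/2$.

The last one follows from $\mathbb P(|Z|\ge1/2)>0.6$, Hoeffding's inequality and a union bound. The rest of the proof is deterministic.

Since $\sum_j\|Xa_j\|^2\le36nk$, some input, say $x_1$, satisfies
$$\sum_j(a_j\cdot x_1)^2\le36k.\tag{11}$$
Put $L=\|x_1\|$, $e=x_1/L$ and $\delta=\epsilon/\sqrt m$. The range of $\epsilon$ gives $\delta\le c$ and $\delta L\ge C/2$. Define
$$A=\|\sigma'\|_\infty,\qquad\Delta=\sigma(\infty)-\sigma(-\infty),\qquad\beta=\tfrac18\min_{|z|\le18}\sigma'(z),$$
$$\gamma=\frac{\beta}{100\kappa A},\qquad T=\gamma\delta L,\qquad R_0=\frac{25\kappa A\,\delta L}{\Delta}.$$
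The ratio $R_0/T$ is constant, and $z\sigma'(z)\to0$. So for large $C$,
$$T\ge12\sqrt\kappa,\qquad\sigma(T)-\sigma(-T)\ge\tfrac34\Delta,\qquad R_0\,\sigma'(z)\le\beta/2\ \text{ for }|z|\ge T.\tag{12}$$

For $R\in[0,R_0]$, take $y_1=1-nR/L$, and $y_i=\operatorname{sign}(e\cdot x_i)$ for $i\ge2$. Then
$$g(w)=g_0(w)-\frac RL\sigma(w\cdot x_1),\qquad g_0(w)=\frac1n\sum_{i=1}^n\operatorname{sign}(e\cdot x_i)\,\sigma(w\cdot x_i).$$
We claim that
$$\|\nabla g_0\|\le3A\ \text{ everywhere},\qquad e\cdot\nabla g_0(w)\ge\beta\ \text{ for }\|w\|\le3.\tag{13}$$
The first bound follows from $\|X\|\le3\sqrt n$. For the second, note that $e\cdot\nabla g_0(w)=\frac1n\sum_i|e\cdot x_i|\,\sigma'(w\cdot x_i)$. Since $\|Xw\|^2\le81n$, at most $n/4$ indices have $|w\cdot x_i|>18$. Hence at least $n/4$ terms of the sum are at least $4\beta$.

### E.2 The Cage

Call a pair, and its two neurons, *regular* if $|a_j\cdot x_1|\le T$. By (11) and (12), at most $k/(4\kappa)$ pairs are not regular. Set $W_j^\pm=\{w:\pm\,w\cdot x_1\ge T\}$ for regular pairs, and $W_j^\pm=\mathbb R^d$ for the others. Then $0<\operatorname{dist}(w^0,W)\le2T\sqrt m/L=2\gamma\epsilon$, so this is a cage. Fix $R$, a maximizer, and its multiplier $\mu$.

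**Step 1: $\mu$ is not too small.** Consider a regular neuron with $\|w-a\|\le1$. Applying (4) with $z=w\pm e$, together with (12) and (13), gives
$$\mu\,|e\cdot(w-a)|\ge\beta/2.\tag{14}$$
At least $3m/4$ neurons are regular, so one of them has $\|w-a\|\le2\delta\le1$. Thus $\mu\ge\beta/(4\delta)$, and the ball constraint is active.

**Step 2: $\mu$ is not too large.** We claim that every neuron satisfies
$$\|w-a\|\le\frac{|a\cdot x_1|+T}{L}+\frac{4\kappa A}{\mu}.\tag{15}$$
If $|w\cdot x_1|>T$, the neuron is interior to its set. Then $\mu(w-a)=\pm v_j\nabla g(w)$, and $\|\nabla g(w)\|\le4A$ by (12) and (13).

If $|w\cdot x_1|\le T$, the first term of (15) bounds $|e\cdot(w-a)|$. The neuron's set is invariant under translations orthogonal to $e$. So $\mu(w-a)$ and $\pm v_j\nabla g_0(w)$ have the same component orthogonal to $e$, which gives the second term.

Take the Euclidean norm of (15) over all neurons. By (11) and $T\ge6$, we get $\delta\le2\gamma\delta+4\kappa A/\mu$. Hence $\mu\le8\kappa A/\delta$.

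**Step 3: no neuron touches a wall.** By (15) and Step 1, every regular neuron has
$$\|w-a\|\le(2\gamma+16\kappa A/\beta)\,\delta\le1,$$
provided $c$ is small. So (14) applies to all of them. A neuron on its wall would have $|e\cdot(w-a)|\le2T/L=2\gamma\delta$. Then (14) and Step 2 would give $\beta/2\le16\kappa A\gamma=0.16\beta$, which is false. The cage is therefore slack for every $R\in[0,R_0]$.

**Step 4: the sign of $M$.** For $R=0$, the point $w_j^\pm=a_j\pm\delta e$ lies in both the cage and the ball. It has $\Psi>0$ by (13).

For $R=R_0$, consider any point of the cage and the ball. The function $g_0$ contributes at most $3A\kappa\sqrt m\,\epsilon=6\kappa Ak\delta$ to $\Psi$. Meanwhile,
$$\sum_jv_j\big(\sigma(w_j^+\cdot x_1)-\sigma(w_j^-\cdot x_1)\big)\ge\frac{3k}4\cdot\frac{3\Delta}4-\frac{k}{4\kappa}\cdot\kappa\Delta\ge\frac{k\Delta}4 .$$
Therefore $\Psi\le(6-\frac{25}4)\kappa Ak\delta<0$.

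So $M>0$ at $R=0$ and $M<0$ at $R=R_0$. Parts (b) and (c) of Lemma C.1 finish the proof. ∎
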